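# How Far Invitations Travel: Three-Connectivity and the Reach of Simple Invitation Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the strategy that Shi and Hao derive for their simple invitation mechanism, an agent withholds her invitations until the registered crowd is too large for her to compete with. We ask which networks let this cascade reach everyone. For $n$ agents with i.i.d. continuous abilities and a fixed prize-to-cost ratio, we determine the worst case at every fixed connectivity $k$, up to constant factors. Let the principal have degree $d\ge\max(k,2)$. For $k=1,2$, the worst-case probability of full coverage is $\Theta((d/n)^{\lambda_k})$ with explicit $\lambda_k>0$. For $k\ge3$, it is bounded away from zero, and the probability of missing anyone is $O(d^{2-k})$ regardless of $n$. This bound is tight for $n>3d$. The proof rests on a counting theorem for vertex cuts. That theorem also shows that, for fixed $s\ge k\ge3$, a $k$-connected graph on $n$ vertices has $O(n^{s-k+2})$ disconnecting sets of size $s$, and this exponent is optimal.

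## 1 Introduction

### 1.1 Background

The organizer of a crowdsourcing contest usually knows only a few of the people who could solve her task. Shi and Hao [1] proposed the simple invitation mechanism (SIM) to reach the others. It publishes a running count of registrations, gives one prize, and pays a tiny bounty to the winner's indispensable inviters.

Under their strategy, an agent stays silent while she has a fair chance of winning. Once the count discourages her, she invites all her friends. In their experiments on a Facebook graph, about 99% of the contests reached the whole crowd.

### 1.2 Challenges

These experiments raise a question: *what property of a network keeps the cascade alive?*

At any moment, the expected number of silent agents is bounded. However, new silent agents keep replacing the old ones, so the cascade runs a fresh risk of stopping each time the crowd doubles. It stops when the silent agents form a vertex cut.

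We therefore need the probability that a few random vertices separate a graph. Counting minimum cuts is not enough, because larger cuts can contribute at the same order. The estimate must also depend only on the size of the part reached so far.

### 1.3 Our Contribution

We take the strategy of [1] as given and fix the prize $M$ and the cost $c$. Write $L=\ln(M/c)$. For $n$ agents and a principal of degree $d$, with $d\ge\max(k,2)$ and $n>3d$, Theorems 1 and 3 give the following.

| Connectivity | Worst-case probability that everyone registers |
|---|---|
| $k=1$ | $\Theta((d/n)^{L})$ |
| $k=2$ | $\Theta((d/n)^{\lambda_2})$, where $\lambda_2=L+\frac12-\sqrt{L+\frac14}$ |
| fixed $k\ge3$ | $1-\Theta(d^{2-k})$, and at least a positive constant |

Connectivity matters throughout the network. A single agent with any fixed number of disjoint routes to the principal can still be missed with probability tending to one. On the networks that show this, no choice of prize finds the ablest agent with probability bounded away from zero (Corollary 2).

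Our main tool is Theorem 2, which counts connected sets with a small boundary. It gives the optimal exponent for the number of vertex cuts of any fixed size in a $k$-connected graph (Corollary 1).

### 1.4 Related Works

SIM builds on the simple contests of Ghosh and Kleinberg [2]. Its coverage is studied in [1] by simulation. Kleinberg and Raghavan [3] found a threshold for a different incentive scheme on branching processes. The SIM cascade also resembles Granovetter's threshold model [4] and invasion percolation [5].

For edge cuts, counting bounds go back to Karger [6] and were recently sharpened by Cong and Xu [7]. For vertex cuts, the closest result is Kanevsky's bound of $O(2^kn^2/k)$ on the number of *minimum* cuts [8]. Pettie and Yin [9] describe the structure of those cuts. We know of no earlier sharp bound for vertex cuts of arbitrary fixed size. The vertex-sampling theorems of [10], [11] require connectivity at least logarithmic in $n$, whereas ours is constant.

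Fomin and Villanger [12] showed that a vertex of any graph lies in at most $\binom{m+s-1}{s}$ connected sets of size $m$ with $s$ neighbors. For $k$-connected graphs and sets separated from a given vertex, Theorem 2 saves a factor of order $m^{k-2}$.

We borrow three techniques: the encoding idea of [12], a weak form of the fault-tolerant reachability theorem of Baswana, Choudhary and Roditty [13], and sunflowers [14], which were applied to edge cuts in [15].

## 2 Invitation Cascade Model

### 2.1 Registration Under SIM

The network $G$ is a finite connected graph on a principal $p$ and $n$ agents. Her $d\ge2$ neighbors are registered at the start. Abilities $q_i$ are i.i.d. with a continuous distribution function $F$, and $0<c<M$. The variables $\xi_i=-\ln F(q_i)$ are i.i.d. exponential with mean one.

**Definition 1 (Holdout).** Agent $i$ is a *holdout at count* $m\ge2$ if $(m-1)\xi_i<L$. This has probability
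$$\theta_m=1-e^{-L/(m-1)}\le 2L/m .$$

The strategy in [1, Theorem 1 and Remark 2] is as follows. A registered agent invites nobody while she is a holdout at the current count. Otherwise she invites all her neighbors, who register. Registered agents who are holdouts at the final count contribute, and the ablest of them wins. Our results concern the process defined by this rule; we do not revisit its derivation as an equilibrium.

Let $U$ be the final set of registered agents. Unless stated otherwise, implicit constants depend only on $k$ and $L$. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$.

### 2.2 Routes and Stable Sets

**Definition 2 (Routes).** An agent *has $k$ routes* if no set of fewer than $k$ other agents separates her from $p$. The network is *$k$-connected* if every agent has $k$ routes.

Every $k$-vertex-connected graph is a $k$-connected network, whichever vertex is the principal.

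**Definition 3 (Stable set).** For a set $R$ of agents, let $\partial R$ consist of its members adjacent to an agent outside $R$. Call $R$ *stable* if $N(p)\subseteq R$ and all members of $\partial R$ are holdouts at count $|R|$.

**Lemma 1.** *In any order of registration, $U$ is the smallest stable set. Raising an ability or the prize can only shrink $U$.*

*Proof.* The set $U$ is stable because the process stops there. Suppose the agents registered so far lie in a stable set $R$. Anyone who has invited is not a holdout at count $|R|$, so she is not in $\partial R$. Hence the next registrant also lies in $R$, and by induction $U\subseteq R$. Raising an ability or the prize keeps every stable set stable. ∎

## 3 Coverage with Few Routes

### 3.1 The Number of Holdouts

List the neighbors of $p$ first. Then register invited agents one at a time, lowest index first, and append them to the list. If the process stops, append the remaining agents by index. Each choice depends only on the abilities of agents already listed, so the abilities along the list are i.i.d.

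For $m\ge d$, let $Z_m$ be the number of holdouts at count $m$ among the first $m$ listed agents. This is a Markov chain that does not depend on the network. From count $m$ to $m+1$, each holdout independently remains one with probability
$$\theta_{m+1}/\theta_m=1-1/m+O(m^{-2}),$$
and a new holdout arrives with probability $\theta_{m+1}=L/m+O(m^{-2})$.

Define the tridiagonal matrix $Q_k$ on $\{0,\dots,k-1\}$ by
$$Q_k(z,z+1)=L,\qquad Q_k(z,z-1)=z,\qquad Q_k(z,z)=-L-z .$$
This is the generator of an $M/M/\infty$ queue [16], stopped on reaching $k$. It is irreducible, and its row sums are zero except the last, which is negative. By Perron–Frobenius, $Q_k\psi=-\lambda_k\psi$ for a positive vector $\psi$ and some $\lambda_k>0$. We have $\lambda_1=L$, and $\lambda_2$ is the smaller root of $\lambda^2-(2L+1)\lambda+L^2$.

**Lemma 2.** *From any state below $k$ at count $d$, the chain stays below $k$ through count $m\ge d$ with probability $\Theta((d/m)^{\lambda_k})$.*

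*Proof.* On the states below $k$, the transition matrix at count $i$ is $\Pi_i=I+Q_k/i+O(i^{-2})$. Hence
$$(\Pi_i\psi)(z)/\psi(z)=1-\lambda_k/i+O(i^{-2})$$
for every $z$. These ratios are also positive for every $i\ge2$. Since the matrices are nonnegative, every entry of $\Pi_d\cdots\Pi_{m-1}\psi$ is $\Theta((d/m)^{\lambda_k})$. The same holds with $\psi$ replaced by the all-ones vector. ∎

### 3.2 Worst-Case Coverage

**Definition 4 (Spindle).** In the *$k$-spindle*, $k$ neighbors of $p$ begin disjoint paths, called arms, whose last vertices are adjacent to a further agent $b$. The arms have lengths as equal as possible. The other $d-k$ neighbors of $p$ are leaves.

Agent $b$ has $k$ routes. For $k\le2$, the whole spindle is a $k$-connected network.

**Theorem 1.** *Let $k\ge1$ and $n>d\ge\max(k,2)$.*

1. *In every network, all agents with $k$ routes register with probability $\Omega((d/n)^{\lambda_k})$.*
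2. *In the $k$-spindle, $b$ registers with probability $O((d/n)^{\lambda_k})$.*

*Proof.* (1) If the process stops at count $m$ and misses such an agent, then the registered holdouts separate her from $p$, so $Z_m\ge k$. Now use $\Pr(Z_d=0)\ge e^{-2L}$ and Lemma 2.

(2) Put $\ell=\lfloor(n-d-1)/k\rfloor$, so that $d+\ell\ge n/(2k)$. Agent $b$ cannot be among the first $d+\ell$ registrants. Until she registers, a registered holdout on an arm must be the last registered agent of that arm. Thus $k$ holdouts on the arms stop the process.

Omitting the $d-k$ leaves from $Z_m$ does not change its transition probabilities. Lemma 2 therefore gives
$$\Pr(|U|>m)=O((d/m)^{\lambda_k})\qquad(d\le m\le d+\ell).\tag{1}$$
Take $m=d+\ell$. ∎

**Remark 1.** For $M=10c$, we have $\lambda_1\approx2.30$ and $\lambda_2\approx1.20$. For $k\ge3$, the spindle stalls on long arms whose agents have only two routes. Such arms cannot occur in a 3-connected network.

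## 4 Counting Vertex Cuts

In this section $k\ge3$ and $\rho=k-2$. Let $G$ be any finite graph with distinct nonadjacent vertices $a,b$, and assume:

> (∗) Deleting fewer than $k$ vertices other than $a,b$ leaves $G$ connected.

**Definition 5 (Pocket).** An *$(a,b)$-pocket* is a connected set $A\ni a$ with $b\notin A\cup N(A)$.

A pocket is determined by its boundary $N(A)$, which has at least $k$ vertices. We show that $\rho$ boundary vertices can be recovered from the others, up to few choices.

### 4.1 A Predictable Vertex

For $X\subseteq V(G)\setminus\{a,b\}$, let $\kappa(X)$ be the minimum size of an $a$–$b$ vertex cut in $G-X$. Call $X$ *critical* if $\kappa(X-w)=\kappa(X)+1$ for all $w\in X$. Restoring one vertex raises $\kappa$ by at most one, so every set contains a critical subset with the same value of $\kappa$.

**Lemma 3.** *Let $D=k\cdot k!\,(4k)^k$. One can assign to each vertex set $X'$ a list $\Lambda(X')$ of at most $D$ vertices so that every critical $X$ with $\kappa(X)\le k-3$ contains a vertex $w\in\Lambda(X-w)$.*

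The proof is in Appendix A. The list consists of the vertices that cannot slide far toward $a$. If every vertex of $X$ could slide, they would do so along separate corridors, and at most $\kappa(X)+2$ vertices would cut off the narrowest one.

### 4.2 The Remaining Vertices

The graph may be far larger than the pocket. The next lemma, proved in Appendix B, counts the remaining boundary vertices in terms of the pocket's size alone.

**Lemma 4.** *Let $g=(\rho+1)^{\rho+1}$. Consider the sets $N(A)\setminus W$, where $A$ is a pocket with $|A|\le m$ and $|N(A)|=s$, and $W\subseteq N(A)$ has size $\rho$. There are at most $\binom{g(m+s)}{s-\rho}$ such sets.*

### 4.3 The Counting Theorem

**Theorem 2.** *Assume (∗), and let $s\ge k\ge3$ and $m\ge1$. The number of pockets with $|A|\le m$ and $|N(A)|=s$ is at most*
$$D^{k-2}(k-1)^{s-k+2}\binom{g(m+s)}{s-k+2}.\tag{2}$$
*Moreover, there is $C=C(k)\ge2$ such that, for $0\le\theta\le1/C$,*
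$$\sum_{\text{pockets }A,\ |A|\le m}\theta^{|N(A)|}\le C\,m^2\theta^k e^{C\theta m}.\tag{3}$$

*Proof.* Given $A$, choose a critical $X_0\subseteq N(A)$ with $\kappa(X_0)=0$. For $j=0,\dots,\rho-1$, use Lemma 3 to choose $w_j\in X_j\cap\Lambda(X_j-w_j)$, and then choose a critical $X_{j+1}\subseteq X_j-w_j$ with $\kappa(X_{j+1})=j+1$. Put $K=N(A)\setminus\{w_0,\dots,w_{\rho-1}\}$.

Lemma 4 bounds the number of choices for $K$. Given $K$, the nested sets $X_j\cap K$ with $j<\rho$ can be chosen in at most $(\rho+1)^{s-\rho}$ ways. Furthermore,
$$X_j-w_j=(X_j\cap K)\cup\{w_{j+1},\dots,w_{\rho-1}\}.$$
So $w_{\rho-1},\dots,w_0$, taken in this order, have at most $D$ choices each. This proves (2).

For (3), put $u=s-\rho\ge2$, so that $s\le ku$. Using $\binom xu\le(ex/u)^u$, the pockets with $s$ neighbors contribute at most
$$(D\theta)^\rho\big(ekg\theta\,(m/u+k)\big)^u\le(D\theta)^\rho\left(\frac{(C_1\theta m)^u}{u!}+(C_1\theta)^u\right),$$
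where $C_1=2ek^2g$. If $C_1\theta\le1/2$, the sum over $u\ge2$ is at most $3(D\theta)^\rho(C_1\theta m)^2e^{C_1\theta m}$. ∎

**Corollary 1.** *For each $k\ge3$ there is $C'$ such that, for $k\le s\le n$, every $k$-vertex-connected graph on $n$ vertices has at most $(C')^s(n/s)^{s-k+2}$ disconnecting sets of size $s$. For fixed $k$ and $s$, the exponent of $n$ is optimal.*

*Proof.* Put $\theta=s/n$. If $\theta>1/C$, use $\binom ns\le(eC)^s$. Otherwise, let $X$ contain each vertex independently with probability $\theta$.

Suppose $X$ is a disconnecting $s$-set, and let $A$ be a smallest component of $G-X$. Then $N(A)\subseteq X$, and at least $n/4$ vertices lie outside $A\cup N(A)$. If $\beta\le|A|<2\beta$, then $A$ is a pocket for at least $\beta n/4$ pairs $(a,b)$. Summing (3) over pairs and over powers of two $\beta\le n$, the probability that $X$ is a disconnecting $s$-set is at most
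$$\sum_\beta\frac{4n}{\beta}\,C(2\beta)^2\theta^ke^{2C\theta\beta}\le32Cn^2\theta^ke^{2Cs}.$$
Each $s$-set equals $X$ with probability at least $\theta^se^{-2s}$. Dividing gives the upper bound.

For optimality, take a cycle on $n-k+2$ vertices and add $k-2$ hubs adjacent to all other vertices. This graph is $k$-connected. It is disconnected by the hubs together with any $s-k+2$ cycle vertices that do not form an arc. ∎

## 5 Coverage in Three-Connected Networks

### 5.1 Large Stable Sets Are Rare

**Lemma 5.** *In a $k$-connected network with $k\ge3$, the probability that some stable set $R$ satisfies $m\le|R|<n$ is $O(m^{2-k})$.*

*Proof.* We may assume that $m<n$, and that $m$ is so large that $\theta_\mu\le1/C$ for all $\mu\ge m/2$. Condition (∗) holds whenever one of $a,b$ is the principal.

*Sets with $|R|\le n/2$.* Suppose $\mu\le|R|<2\mu$, where $\mu=2^im$. Let $A$ be the component of $p$ in $G-\partial R$. Then $A\subseteq R\cup\{p\}$, so $|A|\le2\mu$. Its boundary lies in $\partial R$ and so consists of holdouts at count $\mu$. Also, $A$ is a $(p,b)$-pocket for each of the at least $n/2$ agents $b\notin R$.

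For a fixed $b$, by (3) and $\theta_\mu\le2L/\mu$, such a pocket exists with probability $O(\mu^{2-k})$. By Markov's inequality, the probability that one exists for at least $n/2$ agents is also $O(\mu^{2-k})$. Since $k\ge3$, the sum over $i\ge0$ is $O(m^{2-k})$.

*Sets with $|R|>n/2$.* Let $A$ be a component of $G-p-R$. Its boundary lies in $\partial R$ and so consists of holdouts at count $\mu=\lceil n/2\rceil$. It is an $(a,p)$-pocket for every $a\in A$. Group these sets by $\beta\le|A|<2\beta$, with $\beta$ a power of two. By (3), the probability of this case is at most
$$\sum_{\beta\le n}\frac n\beta\,C(2\beta)^2\theta_\mu^ke^{2C\theta_\mu\beta}=O(n^{2-k})=O(m^{2-k}).\qquad∎$$

### 5.2 Full Coverage

**Theorem 3.** *Let $k\ge3$.*

1. *In every $k$-connected network, $\Pr(m\le|U|<n)=O(m^{2-k})$. In particular, $\Pr(|U|<n)=O(d^{2-k})$.*
2. *There is $\delta=\delta(L)>0$ such that $\Pr(|U|=n)\ge\delta$ in every 3-connected network.*
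3. *For all $d\ge k$ and $n>3d$, some $k$-connected network has $\Pr(|U|\le3d)=\Omega(d^{2-k})$.*

*Proof.* (1) This follows from Lemmas 1 and 5, since $|U|\ge d$.

(2) Choose $m_0=m_0(L)$ so that the probability in Lemma 5, for $k=3$ and $m=m_0$, is at most $1/2$. Consider two events: that no stable $R$ has $m_0\le|R|<n$, and that $|U|\ge\min(m_0,n)$. Together they imply $|U|=n$.

The second event holds if the first $\min(m_0,n)$ listed agents all have $\xi_i\ge L$, so its probability is at least $e^{-Lm_0}$. Both events are preserved when abilities decrease. By Harris's inequality [17], such events are positively correlated under a product measure. Hence $\delta=e^{-Lm_0}/2$ works.

(3) Among the neighbors of $p$, choose $x$, $y$ and $k-2$ hubs. Place the $n-d$ agents outside $N(p)$ on a path from $x$ to $y$, and join each of them to every hub. After fewer than $k$ deletions, either a hub survives or at most one other agent was deleted. So the network is $k$-connected.

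Suppose that all hubs are holdouts at count $3d$. Suppose also that one of the first $d$ and one of the last $d$ interior agents of the path are holdouts at count $3d$. Then $N(p)$, together with the two end segments up to those holdouts, is a stable set of size at most $3d$. This event has probability at least $\theta_{3d}^{\,k-2}(1-e^{-L/3})^2=\Omega(d^{2-k})$. ∎

### 5.3 Finding the Ablest Agent

A large prize attracts contributions but suppresses invitations. Whether the two effects can be balanced depends on the network.

**Corollary 2.** *Let $\omega$ be the probability that the ablest of all $n$ agents wins.*

1. *In a $k$-connected network with $k\ge3$, $\omega\ge1-c/M-O(d^{2-k})$.*
2. *In the $k$-spindle with $k$ and $d$ fixed, $\sup_{M>c}\omega\to0$ as $n\to\infty$.*

*Proof.* (1) If everyone registers, she wins unless nobody is a holdout at count $n$. That has probability $e^{-Ln/(n-1)}\le c/M$.

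(2) Fix $0<\varepsilon<1/(2k)$, let $n$ be large, and put $m=\lceil\varepsilon n\rceil$. She is among the first $m$ listed agents with probability $m/n$. Otherwise she can win only if $|U|>m$ and some agent is a holdout at count $m$.

If $L\le\varepsilon^2$, the latter event has probability at most $n\theta_m\le2\varepsilon$. If $L\ge\varepsilon^2$, Lemma 1 bounds $\Pr(|U|>m)$ by its value at $L=\varepsilon^2$, which tends to zero by (1). Thus $\limsup_n\sup_M\omega\le3\varepsilon$. ∎

## 6 Conclusions

Three is the least connectivity at which the SIM cascade has a coverage guarantee independent of the size of the crowd. Beyond three, each further unit of connectivity improves the worst-case failure probability by a factor of order $d$. The constants in our bounds are large and have not been optimized. Their true dependence on $k$ and $M/c$ remains open, as does the behavior of the cascade when friends have correlated abilities.

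## Appendix A: Proof of Lemma 3

We use two standard facts.

* **Minimum cuts [18].** Fix a maximum family of internally disjoint $a$–$b$ paths. Every minimum $a$–$b$ vertex cut consists of one vertex from each path. Its *side*, the component of $a$ after deleting it, contains exactly the earlier vertices of these paths. Given two minimum cuts, taking the earlier vertex on every path gives a minimum cut, as does taking the later one. This pathwise order agrees with inclusion of sides, and it has a first and a last element.
* **Sunflowers [14].** Any family of more than $z!\,t^z$ sets of size $z$ has $t+1$ members whose pairwise intersections all equal one set, the *kernel*.

### A.1 The Lists

Put $t=4k$. Let $\kappa(X')=j+1$ with $0\le j\le k-3$; all other sets receive empty lists. Call $w$ an *extension* of $X'$ if $X'+w$ is critical and $\kappa(X'+w)=j$.

For an extension $w$, let $Y$ be the first minimum cut of $G-X'-w$ (empty if $j=0$). Let $A(w)$ be its side, and put $T(w)=Y+w$. Then $T(w)$ is the first among the minimum cuts of $G-X'$ that contain $w$. By criticality, $X'\cup T(w)$ is an inclusion-minimal $a$–$b$ cut of $G$, so
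$$N(A(w))=X'\cup T(w).$$

Say that $w$ *slides* if there are extensions $w=w_0,w_1,\dots,w_t$ such that:

* $A(w_0)\supseteq A(w_1)\supseteq\dots\supseteq A(w_t)$;
* the sets $T(w_i)$ form a sunflower whose kernel contains no $w_i$.

Let $\Lambda(X')$ be the set of extensions that do not slide.

Fix $j+1$ internally disjoint $a$–$b$ paths in $G-X'$. Every extension lies on one of them. If an extension $w'$ precedes $w$ on the same path, the pathwise minimum of $T(w)$ and $T(w')$ contains $w'$, so $A(w')\subseteq A(w)$.

Among more than $(j+1)!\,t^{j+1}$ extensions on one path, some $t+1$ give a sunflower, and the one farthest from $a$ slides. Hence $|\Lambda(X')|\le(j+1)(j+1)!\,t^{j+1}\le D$.

### A.2 Some Vertex Does Not Slide

Let $X$ be critical with $\kappa(X)=j\le k-3$. Let $Y$ be the first minimum cut of $G-X$, let $A$ be its side, and put $S=X\cup Y=N(A)$. By (∗), $|S|\ge k$, so $|X|\ge3$.

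Suppose that every $w\in X$ slides as an extension of $X-w$. For its sequence $w_0,\dots,w_t$, write $A_w^i=A(w_i)$, and let $P_w^i$ be $T(w_i)$ minus the kernel. These *petals* are pairwise disjoint and have a common size $z_w$, with $1\le z_w\le k-2$.

On each fixed path that misses the kernel, the vertices of $P_w^t,\dots,P_w^0$ occur in this order from $a$. Therefore $A_w^0=A$ and $w\in P_w^0\subseteq Y+w$, and for $i\ge1$,
$$P_w^i\subseteq A_w^{i-1}\subseteq A,\qquad N(A_w^i)=(S\setminus P_w^0)\cup P_w^i.\tag{4}$$

For $1\le i<t$, define the *layer*
$$H_w^i=(A_w^i\setminus A_w^{i+1})\cup P_w^i\subseteq A .$$
For a fixed $w$, each vertex lies in at most two layers.

**Step 1. The petal $P_w^i$ lies in one component of $G[H_w^i]$.**

Drop the subscript $w$. Let $J$ be the component of $w_i$ in $G[H^i]$, and put $A'=A^{i+1}\cup(J\setminus P^i)$. Then $a\in A'\subseteq A^i$.

By (4), a neighbor of $J\setminus P^i$ lies in $S\setminus P^0$, in $A^{i+1}$, or in $H^i$. In the last case it lies in $J$. Applying (4) to $A^{i+1}$ as well gives
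$$N(A')\subseteq(S\setminus P^0)\cup(P^i\cap J)\cup(P^{i+1}\setminus J).$$
So the kernel, $P^i\cap J$ and $P^{i+1}\setminus J$ together form an $a$–$b$ cut of $G-(X-w)$.

Each segment of a fixed path from $P^{i+1}$ to $P^i$ lies in $H^i$, so it is either inside $J$ or disjoint from $J$. The new cut thus has exactly one vertex on each path and is minimum. It contains $w_i$ and is no later than $T(w_i)$, so it equals $T(w_i)$. Hence $P^i\subseteq J$. Denote this component by $J_w^i$.

**Step 2. For distinct $v,w\in X$, we have $A=A_w^2\cup A_v^2$.**

Consider the $(t-2)^2$ pairs $(i,l)$ with $2\le i,l<t$. Each petal of $v$ meets at most $2(k-2)$ layers of $w$, and conversely. Since $4(k-2)<t-2$, some pair satisfies
$$H_w^i\cap P_v^l=\emptyset=H_v^l\cap P_w^i .$$

Since $w\notin P_v^0$, (4) gives a path from $a$ to $w$ whose other vertices lie in $A_v^l$. The vertex $w$ is neither in $A_w^i$ nor adjacent to it. So this path leaves $A_w^i$ at a vertex of $A$, which belongs to $P_w^i$ by (4).

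Thus $J_w^i$ meets $A_v^l$. It is connected, lies in $A$, and avoids $P_v^l=N(A_v^l)\cap A$. It follows that $P_w^i\subseteq J_w^i\subseteq A_v^l$. By symmetry, $P_v^l\subseteq A_w^i$.

Hence no vertex of $A$ lies in $N(A_w^i\cup A_v^l)$. As $A$ is connected, this union equals $A$. The claim follows because $i,l\ge2$.

**Step 3. The graph has a cut of size less than $k$.**

A vertex of $P_w^0\cap P_v^0$ would have no neighbor in $A_w^2\cup A_v^2=A$, although it lies in $S=N(A)$. So the petals $P_w^0$, for $w\in X$, are pairwise disjoint.

Choose $w$ with $z_w$ smallest, and put $B=A\setminus(A_w^2\cup P_w^2)$. This set contains $P_w^1$, so it is nonempty. It has no neighbor in $A_w^2$, by (4). For each $v\ne w$ it lies in $A_v^2$, by Step 2, and so has no neighbor in $P_v^0$. Therefore
$$N(B)\subseteq P_w^2\cup\Big(S\setminus\bigcup_{v\ne w}P_v^0\Big),$$
and
$$|N(B)|\le z_w+|X|+j-\sum_{v\ne w}z_v\le|X|+j-(|X|-2)=j+2<k .$$
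The set $N(B)$ avoids $a$ and $b$ and separates $B$ from $a$, contradicting (∗). So some $w\in X$ lies in $\Lambda(X-w)$. ∎

## Appendix B: Proof of Lemma 4

We first prove the weak form of the theorem of [13] that we need.

**Claim.** *Let $\Sigma$ and $\Phi$ be disjoint vertex sets of a digraph. There is $\Phi^*\subseteq\Phi$ with $|\Phi^*|\le g$ such that, after any deletion of at most $\rho$ vertices outside $\Sigma$, if $\Sigma$ reaches $\Phi$ then it reaches $\Phi^*$.*

*Proof.* Let $f$ be the maximum number of $\Sigma$–$\Phi$ paths that are disjoint outside $\Sigma$. If $f=0$, take the empty set. If $f>\rho$, take the ends of $\rho+1$ such paths.

Otherwise, let $Y$ be the last minimum $\Sigma$–$\Phi$ vertex cut, where cuts avoid $\Sigma$ but may meet $\Phi$. Adding any $y\in Y\setminus\Phi$ to $\Sigma$ increases $f$, since no minimum cut contains a vertex after $y$ on its path. Let $\Phi^*$ be the union of $Y\cap\Phi$ and the sets obtained recursively for these sources $\Sigma+y$.

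A surviving path to $\Phi$ passes through some $y\in Y$. Either $y\in\Phi^*$, or $\Sigma+y$ reaches $\Phi^*$, and then so does $\Sigma$. The recursion has depth at most $\rho$ and branching at most $\rho$, so $|\Phi^*|\le g$. ∎

Now we identify an unknown set $K=N(A)\setminus W$ by asking questions of the form "is this vertex in $K$?" Let $I$ consist of $a$ and the vertices asked about so far.

In each round, form the digraph with an arc $u\to v$ for each edge $uv$ such that $u\in I\setminus K$ and $v\notin I\cap K$. Apply the Claim with $\Sigma=\{a\}$ and $\Phi=V(G)\setminus I$, using a fixed rule for all choices, and ask about every vertex of $\Phi^*$. The questions depend only on earlier answers.

Suppose that $A\cup K\not\subseteq I$. Follow a path through $A$ from $a$ to a vertex of $(A\cup K)\setminus I$, stopping at its first vertex outside $I$. This shows that $a$ reaches $\Phi$ in the digraph while avoiding $W$. By the Claim, it also reaches $\Phi^*$ while avoiding $W$.

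The interior of the latter path avoids $K\cup W=N(A)$, so its end lies in $A\cup K$. Each round therefore asks about a new vertex of $A\cup K$, until none is left.

After $m+s$ rounds, at most $g(m+s)$ questions have been asked and $K\subseteq I$. Hence $K$ is determined by the positions of the $s-\rho$ positive answers. ∎
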